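# Central Arcs and a Complexity Trichotomy for Spanning Trees with Pairwise Hop Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A spanning tree of bounded diameter has a central node or edge, and so the diameter-constrained minimum spanning tree problem reduces to rooted problems. We ask which nonuniform systems of pairwise hop bounds allow such a reduction. Any four nodes can be paired off in three ways, giving three sums of bounds. Let $\Delta$ be the largest difference that occurs between the two smallest sums. When $\Delta\le1$, every feasible tree has a central *arc*, feasibility is decidable in polynomial time, and the problem has a single-source flow model. For any finite $\Delta$, a feasible instance has a shortest path tree that exceeds no bound by more than $\lfloor\Delta/2\rfloor$.

We then classify every problem in which a fixed matrix gives the bounds between classes of nodes, with nonnegative costs and with unconstrained nodes allowed. Each such problem is polynomially solvable, or has a randomized $O(\log n)$-approximation with matching NP-hardness, or has an NP-complete feasibility question. For matrices that obey the triangle inequality and have entries of at least 4, the last case holds exactly when $\Delta\ge2$. If the entries are also at least $\Delta+4$, no polynomial algorithm improves on the error $\lfloor\Delta/2\rfloor$ unless P = NP.

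**Keywords:** Spanning Trees, Hop Constraints, Tree Centers, Four-Point Condition, Computational Complexity

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and edge costs $c_e\ge0$. Each pair of distinct nodes $p,q$ has a bound $B_{pq}=B_{qp}\in\{1,2,\dots,\infty\}$. A spanning tree $T$ is *feasible* if, for every pair, the number $d_T(p,q)$ of edges on the tree path from $p$ to $q$ is at most $B_{pq}$. We seek a feasible tree of least cost.

Gouveia and Magnanti (2001) state the problem in this generality and then concentrate on the uniform case $B_{pq}=D$. There they use the fact that a feasible tree has a central node or edge (Handler (1973)). Once the center is chosen, the pairwise bounds become limits on depth, and a flow model needs only $n$ commodities. In this paper we ask which property of $B$ makes this step possible.

Earlier work treats particular patterns of bounds. A shortest path tree from a suitable point decides feasibility when the bounds are uniform (Hassin and Tamir (1995)). Feasibility is also polynomial when one common bound applies between a set of sources and a set of sinks (Krumme and Fragopoulou (2001), McMahan and Proskurowski (2004)). Gouveia, Leitner and Ljubić (2015) use two centers to model a problem with two levels of service. For arbitrary bounds, feasibility includes the NP-complete tree spanner problem (Cai and Corneil (1995)), and Ravi et al. (1996) prove hardness for a related problem with two requirement values.

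The uniform minimum cost problem is easy for $D\le3$. For fixed $D\ge4$, its approximation threshold has order $\log n$ (Kortsarz and Peleg (1999), Bar-Ilan, Kortsarz and Peleg (2001)). We know of no earlier criterion that separates the tractable patterns from the others.

We give such a criterion for every fixed matrix of bounds between node classes. For matrices that obey the triangle inequality and have entries of at least 4, it is a condition on four nodes at a time. Three ideas lead to these results.

First, we associate with each bound the set of tree points through which its traffic could detour without exceeding the bound. These sets are subtrees. As is common in tree location theory (see Francis, Lowe and Ratliff (1978)), the Helly property lets us examine them two at a time.

Second, we place the root one quarter of the way along an edge. This choice handles even and odd bounds together, and it uses the integrality of hop counts to cover patterns that have no exact center.

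Third, we show that the obstruction to a center also makes the problem hard, unless it involves a class of radius less than 2. We handle such classes by enumeration.

Section 2 states the results. Section 3 develops the central arc and a single-source model. Section 4 classifies the fixed matrices, and Section 5 treats edges of unequal length. The Appendix contains a rounding argument.

## 2. Basic Definitions and Results

### 2.1 The Excess of a Bound Matrix

The *excess* $\Delta(B)$ is the least $\Delta\in[0,\infty]$ such that

$$\min\{B_{pp'}+B_{qq'},\;B_{pq'}+B_{qp'}\}\le B_{pq}+B_{p'q'}+\Delta \tag{1}$$

for all distinct nodes $p,q,p',q'$. Thus $\Delta(B)=0$ says that the smallest of the three pairing sums is always attained twice. These are the tropical Plücker relations of rank two (Speyer and Sturmfels (2004)). For a tree metric, by contrast, the *largest* sum is attained twice. Table I lists some examples.

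**Table I. The Excess of Some Patterns of Bounds**

| Bounds $B_{pq}$ | Excess |
|---|---|
| $D$ for all pairs | $0$ |
| $D$ between a source and a sink, $\infty$ otherwise | $0$ |
| $\lambda_p+\lambda_q-\tau_{pq}$, with $\tau$ any tree metric | $0$ |
| $D$ on the edges of a graph with no induced matching of size two, $D+1$ otherwise | at most $1$ |
| $D'$ between two primary nodes, $D>D'$ otherwise | at most $D-D'$ |

Let $L$ denote the largest finite bound, with $L=1$ if there is none. By a *randomized $\alpha$-approximation* we mean an algorithm that, on a feasible instance, always returns a feasible tree whose cost is within a factor $\alpha$ of optimal with probability at least $1/2$.

**Theorem 1.** Let $B$ be part of the input, with $\Delta(B)<\infty$.

(a) Given a feasible instance, we can find in time $O(n^2|E|)$ a spanning tree that exceeds no bound by more than $\lfloor\Delta(B)/2\rfloor$. In particular, we can decide feasibility in this time when $\Delta(B)\le1$.

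(b) When $\Delta(B)\le1$, the problem has an exact integer flow model with $n$ commodities. It also has a randomized $O(L\log n)$-approximation that runs in polynomial time for fixed $L$.

### 2.2 Bounds Between Classes of Nodes

A *class matrix* is a symmetric $k\times k$ matrix $\beta$ with entries in $\{1,2,\dots,\infty\}$. An instance of the problem MST($\beta$) consists of $G$, the costs, and disjoint, possibly empty, node sets $V_1,\dots,V_k$. Distinct nodes $p\in V_a$ and $q\in V_b$ have the bound $\beta_{ab}$. A node in no class is *free*, and all of its bounds are infinite.

We define $\Delta(\beta)$ by (1), allowing the four classes to repeat. Every instance then has $\Delta(B)\le\Delta(\beta)$.

A *side* $(a,b;r,s)$ of $\beta$ consists of two classes, possibly equal, and two multiples $r,s$ of $1/2$ with

$$r\ge0,\qquad s\ge2,\qquad r+s=\beta_{ab},\qquad 2s\le\beta_{bb}.$$

It describes one node of class $a$ at distance $r$ from a point, and many nodes of class $b$ at distance $s$ from that point. A side exists exactly when some $a,b$ satisfy $2\le\beta_{ab}<\infty$ and $\beta_{bb}\ge4$ (take $s=2$).

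Two sides $(a,b;r,s)$ and $(a',b';r',s')$ are *$t$-separated* if

$$\begin{aligned} r+r'+t&\le\beta_{aa'}, & r+s'+t&\le\beta_{ab'},\\ s+r'+t&\le\beta_{ba'}, & s+s'+t&\le\beta_{bb'}.\end{aligned}\tag{2}$$

A *split* is a pair of 1-separated sides. A matrix has finitely many sides, so we can test for a split by inspection.

**Theorem 2.** Fix any class matrix $\beta$.

(i) If $\beta$ has no side, then MST($\beta$) is solvable in polynomial time.

(ii) If $\beta$ has a side but no split, then feasibility is decidable in polynomial time, and MST($\beta$) has a polynomial randomized $O(\log n)$-approximation. For some $\gamma>0$, approximation within $\gamma\log n$ is NP-hard.

(iii) If $\beta$ has a split, then feasibility is NP-complete. Approximation within any factor is NP-hard, even on complete graphs with costs 0 and 1.

**Theorem 3.** Suppose that all entries of $\beta$ are at least 4 and that $\beta_{ab}\le\beta_{aj}+\beta_{jb}$ for all classes $a,b,j$.

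(a) The matrix $\beta$ has a split if and only if $\Delta(\beta)\ge2$. In that case feasibility is NP-complete even when no node is free.

(b) Suppose also that $2\le\Delta(\beta)<\infty$ and that all entries are at least $\Delta(\beta)+4$. Then it is NP-hard to distinguish feasible instances from those in which every spanning tree exceeds some bound by at least $\lfloor\Delta(\beta)/2\rfloor$.

We cannot replace 4 by 3 in Theorem 3(a). The matrix with $\beta_{11}=\beta_{22}=3$ and $\beta_{12}=4$ has excess 2 but no side.

## 3. Single Sourcing with Nonuniform Bounds

### 3.1 Underlying Properties of Trees

We regard each edge of a tree $T$ as a segment of length one and write $d$ for the distance between points of $T$. A *half point* is a node or the midpoint of an edge. The half points cut $T$ into *half edges*, and a *quarter point* is the midpoint of a half edge.

For a nonempty node set $P$, let $e_P(z)=\max_{p\in P}d(z,p)$. Take a longest path between nodes of $P$. Let $2R_P$ be its length and $o_P$ its midpoint, which is a half point.

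By the choice of this path, every node of $P$ is within $R_P$ of $o_P$. Moreover, from any point $z$, the route to one of the two ends of the path passes through $o_P$. This gives the familiar identity

$$e_P(z)=R_P+d(z,o_P). \tag{3}$$

Applying it twice, we obtain

$$\max_{p\in P,\,q\in Q}d(p,q)=R_P+R_Q+d(o_P,o_Q). \tag{4}$$

A *requirement* of $T$ is a triple $(P,Q,\lambda)$, with $P,Q$ nonempty node sets and $\lambda$ an integer, such that the quantity (4) is at most $\lambda$. The next result says that a family of requirements has an approximate common center unless two of its members are far apart.

**Proposition 3.1.** For any finite family of requirements of $T$ and any integer $t\ge0$, at least one of the following holds.

(A) Some quarter point $z$ satisfies $e_P(z)+e_Q(z)\le\lambda+t+\frac12$ for every requirement in the family.

(B) There are requirements $(P,Q,\lambda)$ and $(P',Q',\lambda')$ in the family, and half points $z,z'$, with

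$$e_P(z)+e_Q(z)=\lambda,\qquad e_{P'}(z')+e_{Q'}(z')=\lambda'.$$

In addition, for each $X\in\{P,Q\}$ and $Y\in\{P',Q'\}$, some distinct nodes $x\in X$ and $y\in Y$ satisfy

$$d(x,y)\ge e_X(z)+e_Y(z')+t+1.$$

**Proof.** For a requirement $(P,Q,\lambda)$, put $f=e_P+e_Q$ and call $N=\{z:f(z)\le\lambda\}$ its *zone*. By (3), $f(z)$ equals the quantity (4) plus twice the distance from $z$ to the path $[o_P,o_Q]$. Therefore $N$ is a closed subtree that contains $o_P$ and $o_Q$.

The function $f$ takes integer values at half points. On each half edge it is linear with slope $0$ or $\pm2$. Its two end values on a half edge are therefore equal or consecutive integers.

Suppose first that every two zones are within distance $t+\frac12$. Enlarge each zone by the radius $\frac t2+\frac14$. The enlarged subtrees meet pairwise, so by the Helly property of subtrees they share a point. At that point, $f\le\lambda+t+\frac12$ for every requirement.

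Choose a half edge containing this point. For each requirement, the smaller end value of $f$ on this half edge is an integer, and hence is at most $\lambda+t$. The midpoint of the half edge thus satisfies (A).

Otherwise, two zones $N$ and $N'$ are at a distance $\delta>t+\frac12$. Let $[z,z']$ be the shortest path between them. Then $f(z)=\lambda$, and $f$ increases as we leave $z$ toward $z'$. If $z$ were interior to a half edge, $f(z)$ would lie strictly between consecutive integers. So $z$ is a half point, and likewise $z'$. It follows that $\delta\ge t+1$.

The path from $o_X\in N$ to $o_Y\in N'$ contains $[z,z']$. By (3) and (4), the largest distance between $X$ and $Y$ equals $e_X(z)+\delta+e_Y(z')$. This number is positive, so distinct nodes attain it. ♦

### 3.2 The Central Arc

We identify an arc $(u,w)$ with the quarter point at distance $\frac14$ from $u$ on the edge $\{u,w\}$.

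**Proposition 3.2.** Let $\Delta(B)<\infty$ and $t=\lfloor\Delta(B)/2\rfloor$. Every feasible tree has a quarter point $z$ with

$$d(z,p)+d(z,q)\le B_{pq}+t+\tfrac12\qquad\text{for all }p\ne q. \tag{5}$$

Conversely, a spanning tree with such a point exceeds no bound by more than $t$.

**Proof.** Apply Proposition 3.1 to the requirements $(\{p\},\{q\},B_{pq})$ with $B_{pq}$ finite. In case (B), the four nodes $p,q,p',q'$ are distinct. Adding the inequalities of (B) in pairs shows that both sums on the left of (1) are at least $B_{pq}+B_{p'q'}+2t+2$. This is impossible because $2t+2>\Delta(B)$. Hence (A) holds.

For the converse, $d(p,q)$ is an integer no larger than the left side of (5). ♦

When $t=0$, we call $z$ a *central arc*.

**Example.** Attach two paths of two edges to $u$, ending at $p$ and $q$. Attach two more to a neighbor $w$ of $u$, ending at $p'$ and $q'$. Let $B_{pq}=4$, and let every other bound be 5. The tree is feasible and $\Delta(B)=1$. The zones of $\{p,q\}$ and $\{p',q'\}$ are disjoint, so no point satisfies (5) without the term $\frac12$. The arc $(u,w)$ gives these two pairs the sums $4\frac12$ and $5\frac12$, and it is central. ♦

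### 3.3 The Rooted Problem

Given an arc $(u,w)$, we form a directed network $H(u,w)$ as follows. Replace each edge of $G$ by two opposite arcs, each with length one and the cost of the edge. Delete all arcs entering $u$ or $w$. Add a root $0$, an arc $(0,u)$ of length $\frac14$ and cost $c_{uw}$, and an arc $(0,w)$ of length $\frac34$ and cost zero.

The spanning arborescences of $H(u,w)$ correspond, at equal cost, to the spanning trees of $G$ that contain $\{u,w\}$. The depth $h(v)$ of a node, measured by length, is its tree distance from the quarter point $(u,w)$.

In the *rooted problem* we are given a spanning subnetwork $H$ of $H(u,w)$ and a list of node pairs with finite bounds. A spanning arborescence of $H$ is *admissible* if $h(p)+h(q)\le B_{pq}+\frac12$ for every listed pair. By integrality, it then meets the bounds of the listed pairs.

**Proposition 3.3.** If an admissible arborescence exists, then every shortest path arborescence of $H$ is admissible. The problem of finding a cheapest admissible arborescence has a randomized $O(L\log n)$-approximation that runs in polynomial time for fixed $L$.

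The first statement holds because a shortest path arborescence minimizes all depths at once. The Appendix proves the second.

### 3.4 A Single-Source Flow Model

Table II adapts the directed model of Gouveia and Magnanti (2001) to central arcs. The pairs $(i,j)$ range over both orientations of the edges. The variables $\xi$ select the central arc, and the variables $x$ select the other arcs. Commodity $v$ enters the network at the tail of the central arc (variables $f^v$) or at its head (variables $g^v$).

**Table II. A Model with $n$ Commodities**

$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{(i,j)}c_{ij}(x_{ij}+\xi_{ij})\\
\text{subject to}\quad&\textstyle\sum_{(i,j)}\xi_{ij}=1\\
&\textstyle\sum_i(x_{ij}+\xi_{ij}+\xi_{ji})=1&&\text{for all }j\\
&\textstyle f^v_j+g^v_j+\sum_i(y^v_{ij}-y^v_{ji})=\begin{cases}1&j=v\\0&j\ne v\end{cases}&&\text{for all }j,v\\
&\textstyle f^v_j\le\sum_i\xi_{ji},\quad g^v_j\le\sum_i\xi_{ij}&&\text{for all }j,v\\
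&y^v_{ij}\le x_{ij}&&\text{for all }(i,j),v\\
&\textstyle h_v=\frac14\sum_jf^v_j+\frac34\sum_jg^v_j+\sum_{(i,j)}y^v_{ij}&&\text{for all }v\\
&h_p+h_q\le B_{pq}+\tfrac12&&\text{for all }p\ne q\\
&x,\xi\text{ binary},\quad f,g,y\ge0.
\end{aligned}$$

**Proof of Theorem 1.** For (a), compute a shortest path arborescence in each of the $2|E|$ networks $H(u,w)$, and return the tree whose largest violation is smallest. Each network takes time $O(n^2)$. If the instance is feasible, some tree and some arc satisfy (5). Passing to the shortest path arborescence for that arc preserves (5), so its violation is at most $\lfloor\Delta(B)/2\rfloor$.

For (b), consider a solution of the model with $\xi_{uw}=1$. The selected arcs $x$ enter every node other than $u$ and $w$ exactly once, and do not enter $u$ or $w$. The flows make every node reachable from $\{u,w\}$. We therefore have an arborescence of $H(u,w)$, and $h_v$ is the depth of $v$. By Proposition 3.2 with $t=0$, the trees so obtained are exactly the feasible trees.

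For the approximation, apply Proposition 3.3 to each $H(u,w)$, listing all pairs with finite bounds, and keep the cheapest result. ♦

## 4. Classifying the Fixed Matrices

### 4.1 The Situation When $\beta$ Has No Split

A matrix without a split can have a large excess. We show that a central arc still serves every bound that involves a class of large radius. A bounded number of fixed edges takes care of the other bounds.

**Proposition 4.1.** Fix a matrix $\beta$ with no split. Given an instance, we can construct in polynomial time a collection of rooted problems with the following property. For every feasible tree $T$, the collection contains a problem in which $T$ is admissible and every admissible arborescence is feasible. If $\beta$ has no side, this problem has no listed pairs.

**Proof.** Let $T$ be feasible. For a nonempty class $a$, write $e_a$, $R_a$ and $o_a$ for the quantities of Section 3.1 with $P=V_a$. Call the class *deep* if $R_a\ge2$ and *shallow* if $R_a\le\frac32$.

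*Choosing the root.* Consider the requirements $(V_a,V_b,\beta_{ab})$ with $V_a$ nonempty, $b$ deep and $\beta_{ab}$ finite. Any such requirement has $\beta_{bb}\ge2R_b\ge4$ and, by (4), $\beta_{ab}\ge2$. So there are none if $\beta$ has no side.

Apply Proposition 3.1 with $t=0$, and suppose that (B) holds for the class pairs $(a,b)$ and $(a',b')$. Put

$$r=e_a(z),\quad s=e_b(z),\quad r'=e_{a'}(z'),\quad s'=e_{b'}(z').$$

These are nonnegative multiples of $\frac12$, and they satisfy (2) with $t=1$ because $T$ is feasible. Also $r+s=\beta_{ab}$ and $s\ge R_b\ge2$.

If $2s\le\beta_{bb}$, then $(a,b;r,s)$ is a side. If not, replace it by $(b,b;\beta_{bb}/2,\beta_{bb}/2)$. This is a side because $\beta_{bb}\ge4$, and (2) persists because $\beta_{bb}/2<s$. Treating $(a',b';r',s')$ in the same way produces a split, a contradiction.

So (A) holds at some quarter point $z=(u,w)$. List every node pair that has a finite bound and a member in a deep class. Then $T$, directed away from $z$, is admissible in $H(u,w)$.

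*Restricting the network.* For a shallow class $a$, let $C_a$ be the set of one or two nodes within $\frac12$ of $o_a$. Every node of $V_a$ lies in $C_a$ or is adjacent to $C_a$ in $T$. Let $F$ consist of the following edges of $T$:

1. the edge $\{u,w\}$, which we regard as the parent edge of both $u$ and $w$;
2. the parent edge of each node of $C_a$, for each shallow class $a$;
3. each edge whose interior meets $[o_a,o_b]$, for shallow classes $a,b$ with $\beta_{ab}$ finite.

By (4), each path in item 3 has length at most $\beta_{ab}$. Hence $|F|$ is bounded by a constant that depends only on $\beta$. If $o_a$ is the midpoint of an edge, item 2 puts that edge in $F$.

For a shallow class $a$, call a node of $V_a\setminus C_a$ *loose* if no edge of $F$ joins it to $C_a$. The edge of $T$ joining a loose node to $C_a$ is not the parent edge of a node of $C_a$. So the parent of a loose node lies in $C_a$.

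We obtain $H$ from $H(u,w)$ by two kinds of deletion. For each edge of $F$ other than $\{u,w\}$, directed in $T$ as $(i,j)$, delete all other arcs entering $j$. For each loose node of a class $a$, delete the arcs entering it from outside $C_a$. No arc of $T$ is deleted.

*Checking feasibility.* Let $T'$ be an admissible arborescence of $H$. It meets the bounds of the listed pairs, and it contains $F$.

Each node $v$ of a shallow class $a$ has the same distance from $o_a$ in $T'$ as in $T$. Indeed, if $v$ is not loose, its path to $o_a$ lies in $F$. If $v$ is loose, it is a child of a node of $C_a$ in both trees.

Now let $p\in V_a$ and $q\in V_b$, with $a,b$ shallow and $\beta_{ab}$ finite. The path $[o_a,o_b]$ is common to both trees, so (4) gives

$$d_{T'}(p,q)\le R_a+d_T(o_a,o_b)+R_b\le\beta_{ab}.$$

Thus $T'$ is feasible.

Finally, this rooted problem is determined by $(u,w)$, the directed edges of $F$, the set of deep classes, and the sets $C_a$. For fixed $\beta$ there are polynomially many choices, and we include all of them. ♦

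**Proof of Theorem 2(i) and (ii).** We process each problem in the collection, discard any output that is not a feasible tree, and keep the cheapest remaining output. Shortest path arborescences decide feasibility, and Proposition 3.3 gives the approximation. If $\beta$ has no side, the problem associated with an optimal tree has no listed pairs. A minimum cost arborescence (Edmonds (1967)) then solves it exactly.

For the lower bound in (ii), we adapt the usual reduction from set cover (see Bar-Ilan, Kortsarz and Peleg (2001)). Choose $a,b$ with $2\le\beta_{ab}<\infty$ and $\beta_{bb}\ge4$.

Take adjacent nodes $u$ and $u'$, and a pendant path of $\beta_{ab}-2$ edges from $u$ that ends at a node of class $a$. Join a node for each set to both $u$ and $u'$. Join a node of class $b$ for each element to the sets containing it. All other nodes are free. The edges between $u$ and the set nodes cost 1, and the rest cost 0.

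A spanning tree is feasible exactly when it places every element within two edges of $u$. Unused set nodes can hang from $u'$, so the optimal cost is the size of a smallest cover. Approximating that size within some constant multiple of the logarithm of the instance size is NP-hard (Raz and Safra (1997)). ♦

### 4.2 The Situation When $\beta$ Has a Split

In the *set splitting* problem we are given a family of nonempty sets, and must color the elements red and blue so that each set has both colors. This problem is NP-complete (Garey and Johnson (1979)). We encode a color as a choice between two poles, a device familiar from connected partition problems (see van 't Hof, Paulusma and Woeginger (2009)).

**Proposition 4.2.** Let $t\ge1$ be an integer and $m=\lfloor t/2\rfloor+1$. Suppose $\beta$ has $t$-separated sides with $s,s'\ge2m$. Then it is NP-hard to distinguish feasible instances from those in which every spanning tree exceeds some bound by at least $t$.

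**Proof.** The numbers $r$ and $s$ have the same fractional part $\varepsilon/2$, with $\varepsilon\in\{0,1\}$. Define $\varepsilon'$ likewise, and name the sides so that $\varepsilon\ge\varepsilon'$. Put $\ell=t+\varepsilon$, and note that $\ell\le2m$.

Take two disjoint copies of a set splitting instance, and build $G$ from internally disjoint paths as follows.

1. Join two poles $u$ and $u'$ by a *spine* of $\ell$ edges.
2. For each element $i$, join a node $v_i$ to each pole by an *arm* of $m$ edges.
3. For each set $C$, create nodes $g_C$ and $g'_C$. Join each of them to every $v_i$ with $i\in C$ by a path of $m$ edges.
4. Attach to $u$ a pendant path of $\lfloor r\rfloor$ edges, ending at an *anchor* of class $a$. Attach to each $g_C$ a pendant path of $\lfloor s\rfloor-2m$ edges, ending at a *terminal* of class $b$.
5. Repeat step 4 at $u'$ and the nodes $g'_C$, using $(a',b';r',s')$.

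A pendant path with no edges ends where it starts. All nodes other than anchors and terminals are free.

*A coloring gives a feasible tree.* Take the spine and the pendant paths. Connect red elements to $u$ and blue elements to $u'$. Connect each $g_C$ to a red member of $C$ and each $g'_C$ to a blue member. The nodes not yet reached are free, and we add them arbitrarily.

Let $z$ and $z'$ be the spine points at distance $\varepsilon/2$ from $u$ and $\varepsilon'/2$ from $u'$. The first anchor is at distance $r$ from $z$, and its terminals are at distance $s$ from $z$. Since $r+s=\beta_{ab}$ and $2s\le\beta_{bb}$, the bounds within the first side hold. The same argument applies to the second side.

Since $d(z,z')\le t+\frac12$, the inequalities (2) show that a distance between the two sides exceeds its bound by at most $\frac12$. By integrality, these bounds hold as well.

*A tree with violation at most $t-1$ gives a coloring.* Let $T$ be such a tree. Subtracting the pendant paths from the distance between the first anchor and one of its terminals, we obtain

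$$d_T(u,g_C)\le\beta_{ab}+t-1-\lfloor r\rfloor-(\lfloor s\rfloor-2m)=2m+\ell-1.$$

Since $\varepsilon'\le\varepsilon$, the same bound holds for $d_T(u',g'_C)$.

A path from $u$ to $g_C$ that uses the spine has at least $2m+\ell$ edges. A path that avoids the spine consists of an even number of the $m$-edge paths, and four of them already have $4m\ge2m+\ell$ edges. So the tree path runs from $u$ along one arm to some $v_i$ with $i\in C$, and then to $g_C$.

Thus every set has a member whose arm to $u$ lies in $T$. In the same way, every set has a member whose arm to $u'$ lies in $T$.

Two elements with both arms in $T$ would create a cycle. Hence one of the two copies has no such element. In that copy, color an element red if its arm to $u$ lies in $T$, and blue otherwise. Every set receives both colors. ♦

**Proof of Theorem 2(iii).** Feasibility is in NP, and Proposition 4.2 with $t=m=1$ shows that it is NP-hard. For complete graphs, give the edges of $G$ cost 0 and all other edges cost 1. A feasible tree of cost zero exists exactly when $G$ has a feasible tree. ♦

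### 4.3 Relating Splits to the Excess

Adding the inequalities (2) in pairs shows that $t$-separated sides force $\Delta(\beta)\ge2t$. Under the hypotheses of Theorem 3, the converse also holds.

**Proposition 4.3.** Suppose $\beta$ satisfies the triangle inequality and has entries of at least $4m$, with $m\ge1$. If $\Delta(\beta)\ge2t$ for an integer $t\ge1$, then $\beta$ has $t$-separated sides with $r\le s$, $r'\le s'$ and $s,s'\ge2m$.

**Proof.** Choose classes $a,b,a',b'$ for which $S=\beta_{ab}+\beta_{a'b'}+2t$ is finite and

$$\beta_{aa'}+\beta_{bb'}\ge S,\qquad\beta_{ab'}+\beta_{ba'}\ge S.$$

Choose integers $X$ and $Y$ with $X\le\beta_{aa'}$, $S-X\le\beta_{bb'}$, $Y\le\beta_{ab'}$ and $S-Y\le\beta_{ba'}$. Put

$$r'=\tfrac12(\beta_{a'b'}+X-Y),\quad s'=\beta_{a'b'}-r',\quad r=X-t-r',\quad s=\beta_{ab}-r.$$

The four left sides of (2) are then $X$, $Y$, $S-Y$ and $S-X$, so (2) holds. We now turn $(a,b;r,s)$ into a side while preserving (2).

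By exchanging $(a,r)$ with $(b,s)$ if necessary, assume $r\le s$. If $r<0$, replace $(r,s)$ by $(0,\beta_{ab})$. This lowers $s$, so we need only check the inequalities for $a$. For $(j,\rho)$ equal to $(a',r')$ or $(b',s')$, the triangle inequality and the old values of $r$ and $s$ give

$$\beta_{aj}\ge\beta_{bj}-\beta_{ab}\ge s+\rho+t-\beta_{ab}=\rho+t-r>\rho+t,$$

as required.

Next, if $2s>\beta_{bb}$, replace the quadruple by $(b,b;\beta_{bb}/2,\beta_{bb}/2)$. As before, (2) persists. We now have $0\le r\le s$, and $r+s$ is an entry of $\beta$, so $s\ge2m$. The same steps repair the second quadruple. ♦

**Proof of Theorem 3.** The observation that opens this subsection and Proposition 4.3, with $t=m=1$, give the equivalence in (a).

To eliminate the free nodes, use the sides from Proposition 4.3 in the construction of Proposition 4.2. Since $m=1$, the arms and the paths of step 3 are single edges. Give class $b'$ to the free nodes on the pendant paths of step 5, including their starting nodes. Give class $b$ to all other free nodes.

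In the tree built from a coloring, the former nodes are within $s'$ of $z'$, because $r'\le s'$. The latter nodes are within $s$ of $z$. For the pendant paths this follows from $r\le s$, and the spine nodes and the nodes $v_i$ are within $2+\varepsilon/2\le s$ of $z$. The feasibility argument therefore applies unchanged. The converse direction is unaffected, since we have only added constraints.

For (b), take $t=\lfloor\Delta(\beta)/2\rfloor$ and $m=\lfloor t/2\rfloor+1$. Then $4m\le2t+4\le\Delta(\beta)+4$, so Propositions 4.3 and 4.2 apply. ♦

## 5. Spanning Trees With Edge Lengths

Suppose now that the input gives each edge a positive rational length, and that the bounds, positive rational or infinite, apply to the lengths of tree paths. Integrality no longer helps, and the threshold moves from $\Delta\le1$ to $\Delta=0$. By Table I, part (a) below includes the uniform and source–sink feasibility results cited in Section 1.

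**Proposition 5.1.**

(a) With edge lengths, feasibility is decidable in polynomial time when $\Delta(B)=0$.

(b) It is NP-complete for every fixed matrix $\beta$ of such bounds that satisfies the triangle inequality and has $\Delta(\beta)>0$.

**Proof.** In a feasible tree, the zones of the node pairs with finite bounds are still closed subtrees. As in Propositions 3.1 and 3.2, two zones at a distance $\delta>0$ would give $\Delta(B)\ge2\delta$. So all zones share a point $z$. In particular, the distances in $G$ satisfy

$$d_G(z,p)+d_G(z,q)\le B_{pq}\qquad\text{for all }p\ne q.$$

Conversely, given any point $z$ of $G$ with this property, a shortest path tree from $z$ is feasible. If $z$ is interior to an edge and this tree uses only one piece of the edge, we discard that piece.

Along an edge, each function $d_G(\cdot,p)$ is piecewise linear with at most one breakpoint. We can therefore search for $z$ by solving at most $n+1$ systems of linear inequalities in one variable for each edge. This proves (a).

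For (b), choose an integer $M$ such that the finite entries of $M\beta$ are integers of at least 4 and $\Delta(M\beta)\ge2$. Apply Theorem 3(a) to $M\beta$, and give every edge length $1/M$. ♦

## 6. Conclusions

The reduction of diameter constraints to a single source extends to every system of hop bounds with excess at most one. Among class matrices that obey the triangle inequality and have entries of at least 4, any larger excess makes feasibility NP-complete. For arbitrary class matrices, sides and splits determine which of three levels of complexity applies.

Some questions remain open. The degree of the polynomial in Proposition 4.1 depends on $\beta$, and we do not know whether it must. We have determined the best additive error only when the bounds are large relative to the excess. We have also not tested the model of Table II computationally.

## Appendix – Approximating the Rooted Problem

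We prove the second statement of Proposition 3.3. A linear program supplies a depth limit for each node. We then apply the rounding method of Garg, Konjevod and Ravi (2000) to a tree of paths, with a depth-dependent analysis like that of Rothvoß (2011).

Let $W$ be the set of nodes that occur in listed pairs. If $W$ is empty, a minimum cost arborescence solves the problem. Otherwise, in an admissible arborescence every node of $W$ has its depth in $\Lambda=\{\frac14,\frac34,\dots,L+\frac14\}$.

*The linear program.* Let $\Pi$ be the set of directed paths of $H$ that start at $0$ and have length at most $L+\frac14$, including the trivial path. These paths have at most $L+1$ arcs, so $|\Pi|=n^{O(L)}$. Write $g\preceq i$ when $g$ is a prefix of $i$, allowing $g=i$. Let $c_i$ be the cost of the last arc of $i$, with $c_i=0$ for the trivial path.

We use variables $x_i\ge0$ for $i\in\Pi$, and variables $\varphi^v_i\ge0$ for $v\in W$ and paths $i\in\Pi$ ending at $v$. Let $\pi_v(h)$ be the sum of $\varphi^v_i$ over the paths of length at least $h$. We minimize $\sum_ic_ix_i$ subject to

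$$\sum_i\varphi^v_i=1,\qquad\sum_{i\succeq g}\varphi^v_i\le x_g\qquad\text{for all }v\in W,\ g\in\Pi,$$

and to $\pi_p(h)+\pi_q(h')\le1$ for each listed pair and all $h,h'\in\Lambda$ with $h+h'>B_{pq}+\frac12$.

The root paths of a cheapest admissible arborescence give a solution, so the optimal value is at most its cost OPT. Take an optimal solution with $x_g=\max_v\sum_{i\succeq g}\varphi^v_i$. Then $x$ equals 1 on the trivial path and does not increase as a path is extended.

*The depth limits.* For $v\in W$, let $h^*_v$ be the largest $h\in\Lambda$ with $\pi_v(h)>\frac12$. It exists because $\pi_v(\frac14)=1$. The last family of constraints gives $h^*_p+h^*_q\le B_{pq}+\frac12$ for each listed pair.

Call a path ending at $v$ *short* if its length is at most $h^*_v$. By the maximality of $h^*_v$, the short paths carry a total weight $\mu\ge\frac12$ of $\varphi^v$.

*Rounding.* Select the trivial path. Whenever a path $g$ is selected, select each of its one-arc extensions $i\in\Pi$ independently with probability $x_i/x_g$. Then $i$ is selected with probability $x_i$, so the arcs used have expected cost at most OPT. Two paths $i$ and $j$ of positive weight, with longest common prefix $i\wedge j$, are both selected with probability $x_ix_j/x_{i\wedge j}$.

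Fix $v\in W$, and let $Z$ be the sum of $\varphi^v_i/x_i$ over the selected short paths to $v$. Then $\mathbb E Z=\mu$. With $i$ and $j$ ranging over the short paths to $v$ that have positive weight $\varphi^v$,

$$\mathbb EZ^2=\sum_{i,j}\frac{\varphi^v_i\varphi^v_j}{x_{i\wedge j}}\le\sum_i\varphi^v_i\sum_{g\preceq i}\frac{1}{x_g}\sum_{j\succeq g}\varphi^v_j\le(L+2)\mu.$$

Hence $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(2L+4)$.

Repeat the selection independently $K=\lceil(2L+4)\ln(4n)\rceil$ times. The probability that some node of $W$ receives no short path is at most $\frac14$. By Markov's inequality, the probability that the selected arcs cost more than $4K\cdot\mathrm{OPT}$ is also at most $\frac14$.

Add a minimum cost spanning arborescence of $H$, which costs at most OPT, and take a shortest path arborescence of the union. With probability at least $\frac12$, it has $h(v)\le h^*_v$ for all $v\in W$ and costs at most $(4K+1)\,\mathrm{OPT}$. It is then admissible. If the result is not admissible, we return a shortest path arborescence of $H$ instead. ♦
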